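# Cross-attention of near-linear width has an exact step–sample tradeoff for inference-time feature learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention can extract the hidden direction $\beta\in\mathbb R^d$ of a Gaussian single-index model from its prompt. We determine how many examples this takes when the model attends to the prompt $L$ times, for instance while producing continuous thoughts. We consider models of width $d^{1+o(1)}$ and precision $d^{o(1)}$ bits in which the examples do not attend to one another. Labels come from a smooth channel with a noise floor and generative exponent $k\ge2$. For every fixed $L$, we prove that the threshold context length for recovering $\beta$ is $d^{k/2+\varepsilon_k(L)+o(1)}$, with $\varepsilon_k(L)$ explicit. This excess exponent is of order $1/L$ for even $k$ and of order $(k-1)^{-L}$ for odd $k$. The lower bound uses no hardness conjecture or oracle model. It allows arbitrary weights, embeddings and computation between steps, and reuse of every example at every step. One explicitly constructed softmax head attains it. We also bound the context length needed to predict a query placed after the thoughts, with the exact exponent for even links with $k=2$.

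## 1 Introduction

In-context learning (ICL) lets a transformer solve a new task from labelled examples in its prompt while its weights stay fixed (Garg et al., 2022). Single-index tasks, where the label depends on $x\sim\mathcal N(0,I_d)$ only through $\langle\beta,x\rangle$, test whether the forward pass can also discover which feature matters. Nishikawa et al. (2025) showed that it can, and named the ability *inference-time feature learning*. For polynomial links, their pretrained softmax layer predicts from $\tilde O(d^{3k/2})$ examples, where $k\le2$ is the generative exponent.

**Attending more than once.** For $k\ge2$, efficient algorithms need only about $d^{k/2}$ examples, and statistical query (SQ) and low-degree bounds indicate that this is optimal (Damian et al., 2024). These algorithms are iterative. A transformer can iterate as well, by emitting a thought token that attends to the examples again. Context length and inference-time computation should therefore be exchangeable.

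**Q1:** *What is the shortest context from which $L$ attention steps can extract the feature?*

**Attention is not an SQ oracle.** A head returns an empirical average, computed far more accurately than its sampling error, and later heads see the same examples. Accurate averages can simulate algorithms that no SQ learner can (Abbe et al., 2021). Reusing data is also known to break the correlational SQ barrier (Dandi et al., 2024; Lee et al., 2024). An oracle lower bound would thus leave a second question open.

**Q2:** *Can high precision, data reuse or well-chosen embeddings beat the natural iterative method?*

### 1.1 Our Contributions

We answer Q1 at the level of exponents, and Q2 in the negative, for the following class.

**Theorem 1** (informal). *Consider models of near-linear width and subpolynomial precision whose examples do not attend to one another. Let the label channel be smooth, with a noise floor and generative exponent $k\ge2$. For fixed $L$, the threshold for recovering $\beta$ in $L$ steps is $N=d^{k/2+\varepsilon_k(L)+o(1)}$, where*

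$$\varepsilon_2(L)=\frac1L,\qquad \frac1{2L}<\varepsilon_k(L)\le\frac1L\ \ (k\text{ even}),\qquad \varepsilon_k(L)=\frac{k-2}{2((k-1)^L-1)}\ \ (k\text{ odd}).$$

Three comments accompany the theorem.

- The lower bound holds for all parameter values, so no pretraining method can improve the exponent.
- With polylogarithmic precision and regularity, reaching $\tilde O(d^{k/2})$ examples at width $\tilde O(d)$ takes $\Theta(\log d/\log\log d)$ steps for even $k$. For odd $k$ it takes $\Theta(\log\log d)$ (Corollary 3).
- For even links with $k=2$, a query that follows $T$ thoughts and attends to the examples once more is predictable exactly above the exponent $1+1/(T+2)$ (Theorem 2).

The main technical step is a way to handle exact sums over reused data. We locate $L+1$ secret blocks of pure-noise examples inside the prompt. We then express the information gained in $t$ steps through the $t$-th block, which has been examined only with features computed from the first $t-1$ steps.

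### 1.2 Related Work

**In-context learning of single-index models.** Oko et al. (2024) obtained a kernel-type rate for pretrained transformers. Nishikawa et al. (2025), and Oh et al. (2025) for Mamba, obtained rates governed by the generative exponent. Gu et al. (2026) compare one-layer kernel and feature learners for links with a linear component. Takanami & Pehlevan (2026) and Raj & Reddy (2026) study the value of reasoning steps and depth in linear regression.

**Algorithms for single-index models.** Smoothed SGD (Biroli et al., 2020; Damian et al., 2023) and partial traces (Damian et al., 2024) reach the exponent $k/2$. Joshi et al. (2025) explain how these methods use $\|x\|$, and why the parity of $k$ matters. Our head implements this smoothing with a softmax.

**Lower bounds on adaptivity.** Simchowitz et al. (2018) and Kacham & Woodruff (2023) bound the round-by-round growth of information about a spike in a Gaussian matrix. Our induction has the same outline. Dudeja & Hsu (2024) bound the product of samples, passes and memory for tensor PCA and related models. Splitting an attention sum between two parties is a standard device (Sanford et al., 2023).

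## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of that quantity. The uniform law on $\mathbb S^{d-1}$ is $\pi$, and gradients in $\beta$ are spherical. $\mathrm{He}_j$ is the probabilists' Hermite polynomial. All limits are as $d\to\infty$.

### 2.1 In-Context Learning

A task is a direction $\beta\sim\pi$. Its context consists of $N$ examples $z_i=(x_i,y_i)$, independent given $\beta$, with

$$x_i\sim\mathcal N(0,I_d),\qquad y_i\sim P(\cdot\mid\langle\beta,x_i\rangle).$$

The channel $P$ is fixed and may be known to the model. We study two goals.

- **Feature extraction.** The model outputs a unit vector $\hat\beta$, judged by $\langle\hat\beta,\beta\rangle^2$.
- **Prediction.** The model also receives an independent query $x\sim\mathcal N(0,I_d)$ and outputs $\hat y$. Its excess risk is $\mathcal R=\mathbb E(\hat y-\sigma_*(\langle\beta,x\rangle))^2$, where the link $\sigma_*(u)=\mathbb E[y\mid u]$ is assumed to be in $L^2(\mathcal N(0,1))$.

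### 2.2 The Generative Exponent

Let $u\sim\mathcal N(0,1)$ and $y\sim P(\cdot\mid u)$. The generative exponent (Damian et al., 2024) is

$$k=\min\{j\ge1:\ \mathbb E[\mathrm{He}_j(u)\mid y]\ne0\}.$$

We assume $2\le k<\infty$. When $k=1$, a single average of $\tilde O(d)$ examples already recovers $\beta$.

## 3 Problem Setting

### 3.1 Task Setup

Only the lower bounds use the next condition.

**Assumption A** ($\kappa$-regularity). *For each $d$, after changing the law of $(u,y)$ by $d^{-\omega(1)}$ in total variation, the channel has generative exponent at least $k$ and the form $\ell(u,y)\,q(\mathrm dy)$. Here $q$ is a probability measure, $\ell(\cdot,y)\in C^3$, and*

$$\ell\ge1/\kappa,\qquad|\partial_u^j\ell|\le\kappa\quad(j=1,2,3).$$

The bound $\ell\ge1/\kappa$ is the noise floor. The parameter $\kappa$ may depend on $d$, as in the last two of these examples.

- *Binary labels* with $P(1\mid u)$ bounded away from $0$ and $1$, and with three bounded continuous derivatives, have $\kappa=O(1)$. Every $k$ occurs: add to $1/2$ a small smooth compactly supported function orthogonal to $\mathrm{He}_1,\dots,\mathrm{He}_{k-1}$ but not to $\mathrm{He}_k$.
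- *Nonconstant even polynomial links with Student-$t$ noise* have $\kappa=\mathrm{polylog}\,d$. Flatten the link symmetrically beyond $|u|=\log d$, and let $q$ be the noise law. They have $k=2$, as follows from Lee et al. (2024, Proposition 6).
- *Bounded links with three bounded continuous derivatives and Gaussian noise* have $\kappa=d^{o(1)}$. Clip the label at $\log^{2/3}d$, and let $q$ be the clipped noise law.

### 3.2 Student Model

An **attention step** runs $H$ heads in parallel. Each head gives example $i$ a score $a_i\in\mathbb R$ and a value $v_i\in\mathbb R^{d_v}$, and returns

$$\frac{\sum_{i\le N}[e^{a_i}v_i]}{\sum_{i\le N}[e^{a_i}]}.$$

The bracket rounds each coordinate to $2^{-b}\mathbb Z\cap[-2^b,2^b]$, and the sums are exact. The **bandwidth** of a step is

$$B=H(d_v+1)(2b+2+\lceil\log_2N\rceil).$$

Total width $Hd_v=d^{1+o(1)}$ and precision $b=d^{o(1)}$ give $B=d^{1+o(1)}$.

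In an **$L$-step model**, $a_i$ and $v_i$ may be any measurable functions of $(i,z_i)$ and of the numerators and denominators of earlier steps. The output is any measurable function of all the numerators and denominators. Randomization is allowed.

This class contains a one-layer transformer producing $L$ continuous thoughts, because attention to earlier thoughts only adds known terms to the two sums. It also contains any deep decoder that cross-attends $L$ times to separately encoded examples. It does not contain multi-layer self-attention among the examples.

A **predictor with $T$ thoughts** takes $T$ steps before seeing the query, followed by one step that may depend on the query. Up to rounding, the architecture of Nishikawa et al. (2025) is of this form with $T=0$.

Our upper bounds use the following model. Put

$$\lambda(y)=\lambda_0(y)-\mathbb E\lambda_0(y),\qquad\lambda_0(y)=\operatorname{sign}\mathbb E[\mathrm{He}_k(u)\mid y].$$

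**Algorithm 1** (one head, applied $L$ times)

1. Set $\theta=1/\log d$, $\nu=d^{-1/2}\log^{-4}d$, $b=\lceil\log^2d\rceil$ and $\hat\beta_0=e_1$. Form $L+3$ disjoint batches of $n=\lfloor N/(L+3)\rfloor$ examples.
2. At step $t$, mask all but the $t$-th batch. Use values $v_i=\lambda(y_i)x_i$ and scores
$$a_i=\frac{\theta\langle\hat\beta_{t-1},x_i\rangle+\nu\|x_i\|^2/2-\theta^2/2}{1+\nu}-\frac d2\log(1+\nu).$$
3. Let $\hat\beta_t$ be the normalized output of the head. Return $\hat\beta_L$.

These are ordinary dot-product scores with key $(x_i,\|x_i\|^2,1)$. The bandwidth is $O(d\log^2d)$.

## 4 Main Result: The Step–Sample Tradeoff

### 4.1 Main Theorem

Let $s_j=\sum_{i=0}^{j-1}(k-1)^i$, and define

$$\varepsilon_k(L)=\begin{cases}\dfrac1{2s_L},&k\text{ odd},\\[2ex]\displaystyle\min_{0\le j<L}\frac{(k-1)^j+1}{2\big((L-j)(k-1)^j+s_j\big)},&k\text{ even}.\end{cases}\tag{4.1}$$

**Theorem 1** (feature extraction). *Fix a channel with generative exponent $k\ge2$, an integer $L\ge1$ and $\varepsilon>0$. Let $N=\lfloor d^{k/2+\varepsilon}\rfloor$.*

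1. *Suppose that $\varepsilon<\varepsilon_k(L)$ and that Assumption A holds with $\kappa=d^{o(1)}$. Then every $L$-step model with $B\le d^{1+o(1)}$ has $\langle\hat\beta,\beta\rangle^2\to0$ in probability.*
2. *If $\varepsilon>\varepsilon_k(L)$, then Algorithm 1 has $\langle\hat\beta_L,\beta\rangle^2\to1$ in probability.*

**Theorem 2** (prediction). *Take the channel and $N$ as in Theorem 1, and fix $T\ge0$.*

1. *Suppose that $\varepsilon<\varepsilon_k(T+2)$ and that Assumption A holds with $\kappa=d^{o(1)}$. Then every predictor with $T$ thoughts and $B\le d^{1+o(1)}$ has $\mathcal R\ge\operatorname{Var}\sigma_*(u)-o(1)$.*
2. *Suppose that $k$ is odd or $\sigma_*$ is even. If $\varepsilon>\varepsilon_k(T+1)$, or if $k=2$ and $\varepsilon>1/(T+2)$, then some predictor with $T$ thoughts, at most three heads and $B=O(d\log^2d)$ has $\mathcal R\to0$.*

**Corollary 3.** *Suppose that Assumption A holds with $\kappa=\mathrm{polylog}\,d$. Let $N=\lfloor d^{k/2}\log^Ad\rfloor$, and allow bandwidth $d\log^Ad$, for a sufficiently large constant $A$. The least number of steps giving nonvanishing overlap with $\beta$ is*

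$$\Theta\Big(\frac{\log d}{\log\log d}\Big)\quad(k\text{ even}),\qquad\log_{k-1}\Big(\frac{\log d}{\log\log d}\Big)+O(1)\quad(k\text{ odd}).$$

*The same estimates hold for squared overlap tending to one.*

### 4.2 Implications of the Main Theorem

| | $L=1$ | $L=2$ | $L=3$ | $L=4$ |
|:-:|:-:|:-:|:-:|:-:|
| $k=2$ | $1$ | $1/2$ | $1/3$ | $1/4$ |
| $k=3$ | $1/2$ | $1/6$ | $1/14$ | $1/30$ |
| $k=4$ | $1$ | $1/2$ | $2/7$ | $1/5$ |
| $k=5$ | $1/2$ | $1/10$ | $1/42$ | $1/170$ |

*Table 4.1. The excess $\varepsilon_k(L)$ over the exponent $k/2$.*

**(i) A strict hierarchy.** Each additional step saves a polynomial factor of examples, and no fixed number of steps reaches the exponent $k/2$. The generative exponent sets the limit, while its parity sets the speed of convergence.

**(ii) Summation is the bottleneck.** For $k=2$, one pass of online SGD on transformed labels uses $\tilde O(d)$ examples and stores $O(d)$ numbers (Ben Arous et al., 2021). One attention step of the same size needs $d^{2-o(1)}$ examples. Theorem 1 therefore cannot follow from a memory constraint alone. A width restriction is also necessary, since one step of width $d^2$ can form the matrix used by the spectral method.

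**(iii) Full-batch training obeys the same bound.** A sum of rounded per-example gradients is an attention step with zero scores. The lower bounds of Theorem 1 thus apply to full-batch first-order training with $d^{1+o(1)}$ parameters and $d^{o(1)}$-bit gradients, for any architecture, per-example loss and optimizer. This complements Kovačević et al. (2026), who show that order $\log d$ full-batch steps suffice for a noiseless truncated quadratic link.

### 4.3 Comparison Against Prior Work

**(i) In-context guarantees.** For even polynomial links and $\beta$ uniform on $\mathbb S^{d-1}$, Nishikawa et al. (2025) use $\tilde O(d^3)$ examples. Part 2 of Theorem 2 applies to their tasks and gives the exponent $1+1/(T+2)$. Their parameters are learned by gradient descent, whereas ours are constructed and use a richer embedding. Their two-point label noise does not satisfy Assumption A.

**(ii) Lower bounds.** The closest result is that of Kacham & Woodruff (2023). They show that $\Omega(\log d/\log\log d)$ rounds of linear measurements are needed to find a spike in Gaussian noise. In that model, orthogonal measurements have independent noise. Nonlinear features of a reused sample have no such independence. Bounds on the product of samples, passes and memory (Dudeja & Hsu, 2024) give the same exponent for every constant number of passes, so they do not yield a hierarchy.

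## 5 Proof Overview

Both bounds follow one recursion. Suppose the model holds $I$ nats about $\beta$, corresponding to squared overlap $I/d$. Put $J=I/\sqrt d$ and $R=N/d^{k/2}$. Up to subpolynomial factors, one step maps

$$J\mapsto R\,\varphi(J),\qquad\varphi(J)=\begin{cases}\max(J,J^{k-1}),&k\text{ even},\\\max(1,J^{k-1}),&k\text{ odd}.\end{cases}\tag{5.1}$$

The process starts at $J\approx d^{-1/2}$ and must reach $\sqrt d$. For odd $k$, the first step already passes $J=1$. For even $k$, the model gains only a factor $R$ per step until it gets there.

### 5.1 Secret Noise Blocks

Under the noise floor, a small fraction of the examples can be regarded as independent of $\beta$. This decomposition resembles the privacy blanket of Balle et al. (2019). We divide these examples into blocks. The score, meaning the gradient in $\beta$ of the log-likelihood of the attention sums, can be written exactly through any one block.

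To analyse step $t$, we use block $t$ and reveal the later blocks. Attention is additive, so the model learns about block $t$ only through $t$ partial sums. The features in those sums were chosen before step $t$ returned its answer. This lets us bound the score after $t$ steps by the information after $t-1$ steps.

### 5.2 From the Score to Information

The partial sums carry at most $LB$ bits, and a Bernstein inequality limits how far conditioning on them can move the score. Barnes et al. (2020) bound the Fisher information of quantized samples in a similar way. The log-Sobolev inequality then converts a small score into little information, as in Aras et al. (2019). Because (5.1) is nonlinear, we need a version that controls tails.

### 5.3 Softmax Performs the Smoothing

The weights $e^{a_i}$ in Algorithm 1 tilt the input law to $\mathcal N(\theta\hat\beta_{t-1},(1+\nu)I_d)$. The shift in the mean produces the term $J^{k-1}$ of (5.1). The increase in variance produces the other term. Since $d\nu^2=O(1)$, the weights keep bounded moments.

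## 6 Conclusion and Future Direction

We found the exact exponent that trades attention steps against examples for near-linear-width cross-attention on regular single-index tasks. Several questions remain open. Our lower bounds do not cover self-attention among the examples, channels without a noise floor, or prediction with the query placed before the thoughts. For $k\ge3$, the two bounds in Theorem 2 differ by one step. We also have not shown that gradient-based pretraining finds Algorithm 1.

## References

- Abbe, Kamath, Malach, Sandon, Srebro (2021). On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190.
- Aras, Lee, Pananjady, Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT.
- Balle, Bell, Gascón, Nissim (2019). The privacy blanket of the shuffle model. CRYPTO.
- Barnes, Han, Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. JMLR.
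- Ben Arous, Gheissari, Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR.
- Biroli, Cammarota, Ricci-Tersenghi (2020). How to iron out rough landscapes and get optimal performances. J. Phys. A.
- Damian, Nichani, Ge, Lee (2023). Smoothing the landscape boosts the signal for SGD. NeurIPS.
- Damian, Pillaud-Vivien, Lee, Bruna (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
- Dandi, Troiani, Arnaboldi, Pesce, Zdeborová, Krzakala (2024). The benefits of reusing batches for gradient descent in two-layer networks. ICML.
- Dudeja, Hsu (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
- Garg, Tsipras, Liang, Valiant (2022). What can transformers learn in-context? NeurIPS.
- Gu, Xu, Zdeborová (2026). In-context learning of single-index targets: comparing kernel and feature learners. arXiv:2610.01712.
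- Joshi, Koubbi, Misiakiewicz, Srebro (2025). Learning single-index models via harmonic decomposition. arXiv:2506.09887.
- Kacham, Woodruff (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.
- Kovačević, Ji, Wu, Soltanolkotabi, Mondelli (2026). Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.
- Lee, Oko, Suzuki, Wu (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. NeurIPS.
- Mueller, Weissler (1982). Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. J. Funct. Anal.
- Nelson (1973). The free Markoff field. J. Funct. Anal.
- Nishikawa, Song, Oko, Wu, Suzuki (2025). Nonlinear transformers can perform inference-time feature learning. ICML.
- Oh, Huang, Suzuki (2025). Mamba can learn low-dimensional targets in-context via test-time feature learning. arXiv:2510.12026.
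- Oko, Song, Suzuki, Wu (2024). Pretrained transformer efficiently learns low-dimensional target functions in-context. NeurIPS.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206.
- Raj, Reddy (2026). When does depth matter for in-context learning? arXiv:2606.16694.
- Sanford, Hsu, Telgarsky (2023). Representational strengths and limitations of transformers. NeurIPS.
- Simchowitz, El Alaoui, Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC.
- Takanami, Pehlevan (2026). An asymptotic theory of chain-of-thought in in-context learning. arXiv:2606.03217.

# A Preliminaries

We use two classical inequalities.

- **Hypercontractivity** (Nelson, 1973). If $G$ takes values in a Euclidean space and lies in the $i$-th Gaussian chaos, then $\|G\|_p\le p^{i/2}\|G\|_2$ for $p\ge2$.
- **Log-Sobolev inequality** (Mueller & Weissler, 1982). For Lipschitz $g$ on $\mathbb S^{d-1}$, $\operatorname{Ent}_\pi(g^2)\le\frac2{d-1}\int\|\nabla g\|^2\mathrm d\pi$.

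In Appendices B–D, $C$ denotes constants depending only on $k$, the dimension is large, and

$$1\le L\le\log d,\qquad d\le B\le d^2,\qquad1\le\kappa\le d,\qquad d^{k/2}\le N\le d^k.$$

We fix the model's randomness by conditioning. We also use the modified channel of Assumption A, which changes the law of the prompt by $o(1)$ in total variation.

Let $\mu=\mathcal N(0,I_d)\otimes q$. An example has $\mu$-density $p_\beta(z)=\ell(\langle\beta,x\rangle,y)$. With primes denoting derivatives in $u$,

$$\nabla p_\beta(z)=\ell'(\langle\beta,x\rangle,y)\,(x-\langle\beta,x\rangle\beta).$$

Collect the numerators and denominators of step $t$ into a vector

$$S_t=\sum_{i\le N}\phi_t(i,z_i;S_{<t}).\tag{A.1}$$

All partial sums in (A.1) lie in a fixed set of at most $2^B$ vectors. The lower bounds use no other property of the model.

For $I>0$ and $J=I/\sqrt d$, define

$$\psi_m(I)=d^{-m/2}\max(J^{m\bmod2},J^m),\qquad\psi(I)=\psi_{k-1}(I)=d^{-(k-1)/2}\varphi(J).$$

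For $1\le I\le d$, these satisfy $\psi_1=I/d$, $\psi_{m+1}\le\psi_m$ and $\psi_m\ge d^{-m}$.

# B Sums over Noise Examples

Fix $2\le I\le d$. For a bounded scalar or vector function $W$ on the sphere, define the seminorm

$$[W]_I=\sup_{m\ge1}\ \sup_{|c|\le1}\ \psi_{\min(m,k-1)}(I)^{-1/2}\,\Big\|\int c(\beta)\,W(\beta)\otimes\beta^{\otimes m}\,\mathrm d\pi\Big\|,$$

where $c$ ranges over measurable scalar functions.

**Lemma 4.** *If $\int\|W\|\,\mathrm d\pi\le1$ and $\|W\|\le e^I$ everywhere, then $[W]_I\le C_0$ for a constant $C_0=C_0(k)\ge1$.*

*Proof.* Let $m\le k$, and let $A$ be a linear map of Frobenius norm at most one from symmetric $m$-tensors to a Euclidean space. Take $g\sim\mathcal N(0,I_d)$. The polynomial $Ag^{\otimes m}$ has chaos components of degrees $i\le m$ with $i\equiv m\pmod2$. The component of degree $i$ contracts $A$ with $(m-i)/2$ identity matrices, so its $L^2$ norm is at most $Cd^{(m-i)/4}$.

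The variables $\|g\|$ and $g/\|g\|$ are independent, and $\big\|\|g\|^m\big\|_I\ge d^{m/2}$. Hypercontractivity gives

$$\|A\beta^{\otimes m}\|_{L^I(\pi)}^2\le Cd^{-m}\sum_id^{(m-i)/2}I^i\le C\psi_m(I).$$

The hypotheses imply $\|W\|_{I/(I-1)}\le e$. By Hölder's inequality, $\int c\,\langle W,A\beta^{\otimes m}\rangle\,\mathrm d\pi\le C\psi_m^{1/2}$. Taking the supremum over $A$ settles $m\le k$.

For $m>k$, let $m_0\in\{k-1,k\}$ be even. Expanding the square,

$$\Big\|\int cW\otimes\beta^{\otimes m}\Big\|^2\le\iint\|W(\beta)\|\,\|W(\beta')\|\,\langle\beta,\beta'\rangle^{m_0}=\Big\|\int\|W\|\,\beta^{\otimes m_0}\Big\|^2.$$

By the first part, this is at most $C\psi_{m_0}\le C\psi_{k-1}$. ∎

Call $W$ *tangent* if $W(\beta)\perp\beta$ for all $\beta$. For tangent $W$, put

$$F_W(z)=\int\langle W(\beta),\nabla p_\beta(z)\rangle\,\mathrm d\pi(\beta).$$

Set $D=4(L+1)B$ and, for a large constant $C_1$,

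$$\Delta(I)=C_1\kappa\Big(\sqrt{ND\,\psi(I)}+D\sqrt{I/d}\,\log^2d\Big).$$

**Lemma 5.** *Let $W$ be tangent with $[W]_I\le1$. Let $X=\sum_{i\le n}F_W(z_i)$, where $n\le N$ and the $z_i$ are i.i.d. from $\mu$. Then $\mathbb P(X>\Delta(I))\le e^{-D}$. Moreover, $\mathbb E[X\mid\mathcal E]\le\Delta(I)$ for every event $\mathcal E$ of probability at least $e^{-D}$.*

*Proof.* Write $F=F_W$ and condition on $y$. The next two bounds hold uniformly for $q$-almost every $y$.

*Variance.* Since $\mathbb E[\ell'\,\mathrm{He}_m]=\mathbb E[\ell\,\mathrm{He}_{m+1}]$, the condition on the generative exponent gives

$$\ell'=\sum_{m\ge k-1}c_m\frac{\mathrm{He}_m}{\sqrt{m!}},\qquad\sum_m(m+1)c_m^2=\mathbb E\ell'^2+\mathbb E\ell''^2\le2\kappa^2.$$

As $W\perp\beta$, the function $\mathrm{He}_m(\langle\beta,x\rangle)\langle W,x\rangle$ lies in chaos $m+1$. Its coefficient tensor is the symmetrization of $W\otimes\beta^{\otimes m}$. Therefore $\mathbb EF=0$ and

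$$\mathbb EF^2\le\sum_m(m+1)c_m^2\Big\|\int W\otimes\beta^{\otimes m}\Big\|^2\le2\kappa^2\psi(I).$$

*Tails.* Let $U(x)=\int\ell'(\langle\beta,x\rangle,y)W(\beta)\,\mathrm d\pi$. Tangency gives $\operatorname{div}U=0$, so $F=\langle x,U\rangle-\operatorname{div}U$. Since $k\ge2$, we have $\mathbb EU=0$.

Take $c=\ell''/\kappa$ with $m=1$, and $c=\ell'''/\kappa$ with $m=2$, in the seminorm. This shows that $\|\nabla_xU\|$ and $\|\nabla_x^2U\|$ are at most $K:=\kappa\sqrt{I/d}$ everywhere. Lemma 11 then gives $\|F\|_p\le CpK\log d$ for all $p\ge2$.

*Exponential moment.* Put $\tau=C'K\log^2d$. For large $C'$, the moment bound and Hölder's inequality give

$$\mathbb E\big[F^2e^{|F|/\tau};|F|>\tau\big]\le\|F\|_8^2\,\big(\mathbb Ee^{4|F|/\tau}\big)^{1/4}\,\mathbb P(|F|>\tau)^{1/2}\le\kappa^2d^{-k}\le\kappa^2\psi(I).$$

Use $e^a\le1+a+a^2e^{|a|}$ and integrate over $y$. For $0<s\le1/\tau$, we obtain $\log\mathbb Ee^{sX}\le CNs^2\kappa^2\psi(I)$.

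Choose $s=\min\{1/\tau,\sqrt{D/(N\kappa^2\psi(I))}\}$. Then $D+\log\mathbb Ee^{sX}\le s\Delta(I)$. The first claim follows from Markov's inequality. The second follows from Jensen's inequality, because

$$s\,\mathbb E[X\mid\mathcal E]\le\log\mathbb E[e^{sX}\mid\mathcal E]\le D+\log\mathbb Ee^{sX}.\qquad∎$$

# C The Information Recursion

Let $\eta=1/(2\kappa(L+1))$. Generate the context by giving each index an independent colour in $\{0,\dots,L+1\}$, independently of $\beta$.

- Each positive colour has probability $\eta$, and its examples are drawn from $\mu$.
- Examples of colour $0$ have $\mu$-density proportional to $p_\beta-(L+1)\eta\ge1/(2\kappa)$.

The resulting context has the correct law. Let $Q_t$ be the set of indices of colour $t$, and put

$$\mathcal D_t=(Q_s,z_{Q_s})_{s>t},\qquad\xi_t=\frac1\eta\sum_{i\in Q_t}\nabla p_\beta(z_i).$$

The side information $\mathcal D_t$ is independent of $\beta$.

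**Lemma 6.** *For $1\le t\le L+1$ and every bounded function $\Psi$ of the context,*

$$\nabla\,\mathbb E[\Psi\mid\beta,\mathcal D_t]=\mathbb E[\Psi\,\xi_t\mid\beta,\mathcal D_t].$$

*Proof.* Given $\beta$ and $\mathcal D_t$, the examples of colour at most $t$ are i.i.d. with density proportional to $\tilde p_\beta=p_\beta-(L+1-t)\eta$. The normalizing constant does not depend on $\beta$.

The bound $|\ell'|\le\kappa$ permits differentiation under the integral. The left side therefore equals the conditional expectation of $\Psi\sum_i\nabla p_\beta(z_i)/\tilde p_\beta(z_i)$, with the sum over these examples.

Given also the whole context, each such index has colour $t$ with probability $\eta/\tilde p_\beta(z_i)$. The sum is thus the conditional expectation of $\xi_t$. ∎

For $0\le t\le L$, let $f_t$ be the posterior density of $\beta$, relative to $\pi$, given $V_t=(S_{\le t},\mathcal D_t)$. It is positive and $C^1$. Applying Lemma 6 to indicators of the values of $S_{\le t}$ gives, for $t\ge1$,

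$$\nabla\log f_t(\beta)=\mathbb E[\xi_t\mid\beta,V_t].\tag{C.1}$$

With $R=N/d^{k/2}$ and a large constant $C_2$, define

$$I_0=\log^3d,\qquad\frac{I_t}{\sqrt d}=\Lambda R\,\varphi\Big(\frac{I_{t-1}}{\sqrt d}\Big),\qquad\Lambda=C_2\kappa^4(B/d)^2\log^8d.\tag{C.2}$$

We have $N\psi(I)=R\sqrt d\,\varphi(I/\sqrt d)$, together with $\varphi(J)\ge J$ and $\varphi(2J)\le2^{k-1}\varphi(J)$. Substituting the definitions of $D$ and $\eta$ shows that $I_t\ge11I_{t-1}$ and

$$\big(C_0\Delta(2I_{t-1})/\eta\big)^2\le(d-1)I_t/11.\tag{C.3}$$

**Proposition 7.** *If $I_L\le d$, then every $L$-step model satisfies*

$$\omega_t:=\mathbb P(\log f_t(\beta)>I_t)\le\exp(-\tfrac12\log^3d)\qquad(0\le t\le L).$$

*Consequently, $\langle\hat\beta,\beta\rangle^2\le4I_L/d$ with probability $1-o(1)$.*

*Proof.* Since $f_0=1$, we have $\omega_0=0$. Fix $t\ge1$, and write $Q=Q_t$ and $I=2I_{t-1}\le d$.

**Step 1: the block is seen only through its partial sums.** For $s\le t$, let $A_s=\sum_{i\in Q}\phi_s(i,z_i;S_{<s})$. Define

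$$\mathcal E=\Big\{z'_Q:\ \sum_{i\in Q}\phi_s(i,z'_i;S_{<s})=A_s\text{ for all }s\le t\Big\}.$$

This set depends only on $Q$, $z_Q$ and $S_{<t}$. Hence **$\mathcal E$ is determined by $V_{t-1}$**.

Now fix $\beta$, the colours and the examples outside $Q$. Then $z_Q\sim\mu^Q$. By induction on $s$, the vector $A_{\le t}$ determines $S_{\le t}$, because $S_s$ is $A_s$ plus a sum over the fixed examples. The same induction shows that the level set of the map $z_Q\mapsto A_{\le t}$ through the realized block is exactly $\mathcal E$.

Let $\mathcal G$ be generated by the fixed variables and $A_{\le t}$. It contains $\sigma(\beta,V_t)$, and

$$\mathbb E[\xi_t\mid\mathcal G]=G_{\mathcal E}(\beta),\qquad G_{\mathcal E}(\beta'):=\frac1\eta\,\mathbb E_{z'_Q\sim\mu^Q}\Big[\sum_{i\in Q}\nabla p_{\beta'}(z'_i)\ \Big|\ z'_Q\in\mathcal E\Big].\tag{C.4}$$

There are at most $2^{LB}$ level sets, so

$$\mathbb P\big(\mu^Q(\mathcal E)<e^{-D}\big)\le2^{LB}e^{-D}\le e^{-d}.$$

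**Step 2: a fixed event gives a large score in few directions.** Fix $\mathcal E$ with $\mu^Q(\mathcal E)\ge e^{-D}$, and let

$$\Omega_{\mathcal E}=\{\beta':\|G_{\mathcal E}(\beta')\|>C_0\Delta(I)/\eta\}.$$

We claim that $\pi(\Omega_{\mathcal E})<e^{-I}$. Otherwise Lemma 4 applies to the tangent field

$$W=\frac{\mathbb 1_{\Omega_{\mathcal E}}}{\pi(\Omega_{\mathcal E})}\cdot\frac{G_{\mathcal E}}{\|G_{\mathcal E}\|}.$$

Lemma 5, applied to $W/C_0$, then gives the contradiction

$$\frac{C_0\Delta(I)}\eta<\int\langle W,G_{\mathcal E}\rangle\,\mathrm d\pi=\frac1\eta\,\mathbb E\Big[\sum_{i\in Q}F_W(z'_i)\ \Big|\ \mathcal E\Big]\le\frac{C_0\Delta(I)}\eta.$$

**Step 3: the true direction is rarely one of them.** The set $\Omega_{\mathcal E}$ is determined by $V_{t-1}$. Given $V_{t-1}$, the density of $\beta$ is $f_{t-1}$. Splitting according to whether $f_{t-1}(\beta)\le e^{I_{t-1}}$ gives

$$\mathbb P(\beta\in\Omega_{\mathcal E})\le e^{-d}+\omega_{t-1}+e^{I_{t-1}-I}\le\omega_{t-1}+2e^{-I_0}.$$

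**Step 4: closing the induction.** We have $\|\xi_t\|\le d^C\max_i\|x_i\|$. The event $\max_i\|x_i\|>d$ contributes at most $e^{-d}$ to $\mathbb E\|\xi_t\|^2$. By (C.1), (C.3), (C.4) and Jensen's inequality,

$$\mathbb E\Big(\|\nabla\log f_t(\beta)\|^2-\frac{(d-1)I_t}{11}\Big)_+\le\mathbb E\big[\|\xi_t\|^2;\beta\in\Omega_{\mathcal E}\big]\le d^C(\omega_{t-1}+e^{-I_0}).$$

Lemma 12 with $M=I_t/11\ge I_0$ yields $\omega_t\le d^C(\omega_{t-1}+e^{-I_0})$, after enlarging $C$. Since $L\le\log d$, iteration gives $\omega_t\le\exp(C\log^2d-\log^3d)$.

Finally, $\hat\beta$ is determined by $V_L$. For any unit vector $v$, we have $\pi(\langle v,\beta\rangle^2>4I_L/d)\le2e^{-2I_L}$. The overlap bound therefore fails with probability at most $\omega_L+2e^{-I_L}$. ∎

# D Lower Bound for Prediction

Proposition 7 alone does not exclude prediction, since the model could try to spend its information on the single number $\langle\beta,x\rangle$. We rule this out by treating $d$ orthogonal queries together.

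**Proposition 8.** *Take $L=T+1$ in (C.2), and continue the recursion for one more step. If $I_{L+1}=o(d)$, then every predictor with $T$ thoughts has $\mathcal R\ge\operatorname{Var}\sigma_*(u)-o(1)$.*

*Proof.* **Step 1: reduction to test functions.** For $\chi\in C_c^\infty(\mathbb R)$, let $h(u)=u\chi(u)-\chi'(u)$. These functions are dense in the mean-zero subspace of $L^2(\mathcal N(0,1))$. Indeed, any function orthogonal to all of them has zero distributional derivative.

It suffices to prove that

$$\mathbb E[\Psi\,h(\langle\beta,x\rangle)]\to0\tag{D.1}$$

uniformly over $[-1,1]$-valued functions $\Psi$ of $(x,S_{\le L})$. Because the integrand is bounded, (D.1) transfers to the unmodified channel. It says that $\mathbb E[h(\langle\beta,x\rangle)\mid x,S_{\le L}]\to0$ in $L^1$, and hence in $L^2$. By density, the conditional expectation of $\sigma_*(\langle\beta,x\rangle)$ then tends in $L^2$ to its mean. This is the claim.

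Write $x=re_j$, where $r=\|x\|$, $(e_1,\dots,e_d)$ is a Haar frame and $j$ is uniform, all independent. Condition on $r$ and the frame, and let $\beta_j=\langle\beta,e_j\rangle$. The $d$ queries $re_j$ define $d$ models with $L$ steps that share their first $T$ steps. Denote their test statistics by $\Psi_j$ and their posteriors $f_L$ by $f^j$.

**Step 2: integration by parts.** The tangent field $X_j=d^{-1/2}\chi(\sqrt d\beta_j)(e_j-\beta_j\beta)$ has spherical divergence $-h_d(\sqrt d\beta_j)$, where

$$h_d(u)=(1-1/d)\,u\chi(u)-(1-u^2/d)\,\chi'(u).$$

Unconditionally, $h_d(\sqrt d\beta_j)-h(r\beta_j)\to0$ in $L^1$, so we may use $h_d(\sqrt d\beta_j)$ in (D.1). Integration by parts and Lemma 6 with $t=L+1$ give

$$\mathbb E[\Psi_jh_d(\sqrt d\beta_j)]=\mathbb E[\Psi_j\langle X_j(\beta),\xi_{L+1}\rangle].$$

Put $I=I_L$ and $Q=Q_{L+1}$. By Proposition 7 and the Cauchy–Schwarz inequality, inserting the indicator of $\{f^j(\beta)\le e^I\}$ costs $o(1)$. Condition on the $j$-th model's view $V_L$, which determines $\Psi_j$ and $z_Q$. We obtain

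$$\mathbb E[\Psi_jh_d(\sqrt d\beta_j)]=\frac{\mathbb E[\Psi_jY_j]}{\eta\sqrt d}+o(1),\qquad Y_j=\sum_{i\in Q}F_{W_j}(z_i),\tag{D.2}$$

where $W_j=g_j\,(e_j-\beta_j\beta)$ and $g_j=\chi(\sqrt d\beta_j)\,f^j\,\mathbb 1\{f^j\le e^I\}$.

**Step 3: the fields $W_j$ are nearly orthogonal.** Let $a\in\mathbb R^d$ be a unit vector, and let $C_\chi$ denote constants depending on $\chi$ and $k$. Lemma 4 gives $[g_j]_I\le C_\chi$. By orthogonality of the $e_j$,

$$\Big[\sum_ja_jg_je_j\Big]_I^2\le\sum_ja_j^2[g_j]_I^2\le C_\chi^2.$$

On the support of $g_j$ we have $|\beta_j|\le C_\chi/\sqrt d$. Lemma 4 thus gives $[g_j\beta_j\beta]_I\le C_\chi/\sqrt d$. Since $\sum_j|a_j|\le\sqrt d$, it follows that $[\sum_ja_jW_j]_I\le C_\chi$.

**Step 4: the posteriors depend on few bits of the block.** For the $j$-th model, let $O_s=\sum_{i\notin Q}\phi_s(i,z_i;S_{<s})$. Given $Q$, $z_Q$ and $S_{<s}$, observing $S_s$ is equivalent to observing $O_s$. Hence $f^j(\beta')$ is proportional to

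$$\mathbb P\Big(\sum_{i\notin Q}\phi_s(i,z'_i;S_{<s})=O_s\text{ for all }s\le L\Big),$$

where the $z'_i$ are i.i.d. with density proportional to $p_{\beta'}-\eta$. This expression involves only $Q$, $S_{\le T}$ and $O_{\le L}$.

Fix $\beta$, the colours and the examples outside $Q$. The whole tuple $(f^1,\dots,f^d)$ is then determined by the partial sums over $Q$ in the $T$ shared steps. It therefore belongs to a list of at most $2^{TB}$ tuples, and this list does not depend on $z_Q\sim\mu^Q$.

Apply the tail bound of Lemma 5 to every tuple on the list, and to every $a$ in a $1/2$-net of the unit sphere of size at most $5^d$. For $Y=(Y_1,\dots,Y_d)$, this gives

$$\mathbb P\big(\|Y\|>C_\chi\Delta(I)\big)\le2^{TB}5^de^{-D}\le e^{-d}.$$

Since $\|Y\|\le d^C\max_i\|x_i\|$, the exceptional event is negligible in $\mathbb E\|Y\|/\eta$. Averaging (D.2) over $j$ and using (C.3),

$$\frac1d\sum_j\big|\mathbb E[\Psi_jh_d(\sqrt d\beta_j)]\big|\le\frac{\mathbb E\|Y\|}{\eta d}+o(1)\le C_\chi\sqrt{I_{L+1}/d}+o(1).$$

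The bound is uniform in $r$ and the frame, which proves (D.1). ∎

# E Feature Extraction by One Softmax Head

In this appendix, constants may depend on the channel, $L\le\log d$, and $N$ is polynomial in $d$. Assumption A is not used in Lemma 9 or Proposition 10.

For a unit vector $v$, let $w_v$ be the density of $\mathcal N(\theta v,(1+\nu)I_d)$ relative to $\mathcal N(0,I_d)$. In Algorithm 1, $e^{a_i}=w_v(x_i)$ with $v=\hat\beta_{t-1}$. For a fresh batch, put

$$M(v)=\frac1n\sum_iw_v(x_i)\lambda(y_i)x_i.$$

**Lemma 9.** *Fix $\beta$ and $v$, and suppose that $\rho=\langle v,\beta\rangle$ satisfies $|\rho|\ge1/(\sqrt d\log d)$. Then $\operatorname{Cov}M(v)\preceq(C/n)I_d$ and*

$$\|\mathbb EM(v)-\gamma\beta\|\le C\theta|\gamma|,\qquad\gamma=c\,\mathbb E_{g\sim\mathcal N(0,1)}(\theta\rho+\sqrt\nu g)^{k-1},$$

*where $c>0$ depends only on the channel. Moreover, $\gamma^2\ge\psi(d\rho^2)/\log^Cd$.*

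*Proof.* A Gaussian integral gives $\mathbb Ew_v^4=\exp(O(d\nu^2+\theta^2))=O(1)$. Since $|\lambda|\le2$, the covariance bound follows from the Cauchy–Schwarz inequality.

Let $\bar\lambda(u)=\mathbb E[\lambda(y)\mid u]$ and $\Phi(a)=\mathbb E\bar\lambda(a+g)$. Each derivative of $\Phi$ is bounded, and $\Phi^{(j)}(0)=\mathbb E[\lambda(y)\mathrm{He}_j(u)]$. This vanishes for $j<k$. For $j=k$, it equals $\mathbb E\big|\mathbb E[\mathrm{He}_k(u)\mid y]\big|>0$. With $c=\Phi^{(k)}(0)/(k-1)!$, Taylor's theorem gives

$$\Phi(a)=O(|a|^k),\qquad\Phi'(a)=ca^{k-1}+O(|a|^k).$$

Put $a=\theta\rho$. Stein's lemma under the tilted Gaussian yields

$$\mathbb EM(v)=(1+\nu)\,\mathbb E\Phi'(a+\sqrt\nu g)\,\beta+\theta\,\mathbb E\Phi(a+\sqrt\nu g)\,v=(1+\nu)\gamma\beta+O(|a|^k+\nu^{k/2}).$$

The nonzero terms in the binomial expansion of $\gamma$ all have the same sign. Hence

$$\frac{|\gamma|}c\ge\begin{cases}\max(|a|^{k-1},\ |a|\nu^{(k-2)/2}),&k\text{ even},\\\max(|a|^{k-1},\ \nu^{(k-1)/2}),&k\text{ odd}.\end{cases}$$

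This gives the lower bound on $\gamma^2$. It also bounds the error by $C\theta|\gamma|$, because each of $|a|$, $\sqrt\nu$ and $\nu/|a|$ is at most $\theta$. ∎

**Proposition 10.** *There is a constant $C_3$ with the following property. Suppose that $R\ge\log^{C_3+2}d$, and define*

$$J_0=\frac1{\sqrt d\log^2d},\qquad J_t=\min\Big\{\sqrt d,\ \frac{R\,\varphi(J_{t-1})}{\log^{C_3}d}\Big\}.$$

*With probability $1-o(1)$, Algorithm 1 satisfies $\langle\hat\beta_t,\beta\rangle^2\ge(1-o(1))J_t/\sqrt d$ for all $t\le L$. For odd $k$, the overlaps with $t\ge1$ are positive.*

*Proof.* The case $t=0$ follows from anticoncentration of $\beta_1$. For $t\ge1$, the condition on $R$ gives $J_t\ge d^{-1/2}$. Lemma 9 therefore remains applicable throughout the induction.

Condition on $\beta$ and the earlier batches, and let $Z=n\gamma^2/(d\log^2d)$. For large $C_3$, the induction hypothesis and Lemma 9 give $Z\ge(J_t/\sqrt d)\log d$.

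Let $\zeta=M-\mathbb EM$. By Chebyshev's inequality, with probability $1-O(\log^{-2}d)$,

$$\|\zeta\|\le\sqrt{d/n}\,\log d=\frac{|\gamma|}{\sqrt Z},\qquad|\langle\zeta,\beta\rangle|\le\frac{\log d}{\sqrt n}=\frac{|\gamma|}{\sqrt{dZ}}=o(|\gamma|).$$

With the same probability, the denominator $n^{-1}\sum_iw_v(x_i)$ is $1+o(1)$ and no term exceeds the rounding range. Rounding then changes the output by $d^{-\omega(1)}=o(|\gamma|)$. Thus

$$\langle\hat\beta_t,\beta\rangle^2\ge\frac{1-o(1)}{(1+Z^{-1/2})^2}\ge(1-o(1))\frac{J_t}{\sqrt d}.$$

The overlap has the sign of $\gamma$, which is positive for odd $k$. The failure probabilities sum to $o(1)$. ∎

**Proof of Theorem 1.** Define $\alpha_0=-1/2$ and

$$\alpha_t=\varepsilon+\begin{cases}\max(\alpha_{t-1},(k-1)\alpha_{t-1}),&k\text{ even},\\\max(0,(k-1)\alpha_{t-1}),&k\text{ odd}.\end{cases}$$

This sequence is increasing. For odd $k$, it gives $\alpha_L=\varepsilon s_L$.

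For even $k$, it follows the first branch while it is negative and the second branch afterwards. Any other choice of branches gives a value that is no larger. Therefore

$$\alpha_L=\max_{0\le j<L}\Big\{(k-1)^j\big((L-j)\varepsilon-\tfrac12\big)+\varepsilon s_j\Big\}.$$

In both cases, $\alpha_L-1/2$ has the sign of $\varepsilon-\varepsilon_k(L)$. For even $k$, the choice $j=0$ shows that $\varepsilon_k(L)\le1/L$. The value $\varepsilon=1/(2L)$ gives $\alpha_L=0$, so $\varepsilon_k(L)>1/(2L)$.

For part 1, enlarge $B$ to $d$ if necessary. Then (C.2) gives $I_L=d^{1/2+\alpha_L+o(1)}=o(d)$, and Proposition 7 applies. For part 2, $\alpha_L>1/2$ implies $J_L=\sqrt d$ for large $d$, and Proposition 10 applies. ∎

**Proof of Theorem 2.** In part 1 we have $I_{T+2}=d^{1/2+\alpha_{T+2}+o(1)}=o(d)$, so Proposition 8 applies.

For part 2, it suffices to estimate $\langle\beta,x\rangle$ consistently, up to sign if $\sigma_*$ is even. We then apply bounded continuous approximations of $\sigma_*$ that improve sufficiently slowly with $d$. If $\varepsilon>\varepsilon_k(T+1)$, the estimate $\langle\hat\beta_{T+1},x\rangle$ works.

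Now let $k=2$ and $\varepsilon>1/(T+2)$. Run Algorithm 1 for $T$ steps, and put $\rho=\langle\hat\beta_T,\beta\rangle$ and $\rho_x=\langle x,\beta\rangle/\|x\|$. With probability $1-o(1)$, both satisfy the hypothesis of Lemma 9, and

$$\rho^2\ge d^{\min(T\varepsilon,1)-1-o(1)},\qquad|\rho_x|=d^{-1/2+o(1)}.$$

In the last step, use three fresh batches. Compute two copies $M_1,M_2$ of $M(\hat\beta_T)$, and $M_3=M(x/\|x\|)$. Denominators and rounding are negligible as before. Since $\gamma=c\theta\rho$ when $k=2$, Lemma 9 gives

$$\langle M_1,M_3\rangle=c^2\theta^2\rho\rho_x(1+o(1))+O_{\mathbb P}\Big(\frac{|\rho|+|\rho_x|}{\sqrt n}+\frac{\sqrt d}n\Big).$$

The random error, relative to the main term, is at most $d^{-\varepsilon/2+o(1)}+d^{-\varepsilon+o(1)}/|\rho|$. This tends to zero because $2\varepsilon+\min(T\varepsilon,1)>1$.

As $|\rho|\ge d^{-o(1)}|\rho_x|$, the same calculation gives $\langle M_1,M_2\rangle=c^2\theta^2\rho^2(1+o_{\mathbb P}(1))$. Hence

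$$\frac{\|x\|\,|\langle M_1,M_3\rangle|}{c\theta\sqrt{|\langle M_1,M_2\rangle|}}=|\langle\beta,x\rangle|\,(1+o_{\mathbb P}(1)).\qquad∎$$

**Proof of Corollary 3.** Here $\Lambda R\le\log^Cd$. Let $c'>0$ be a small constant.

For even $k$, $I_t$ grows by a factor of at most $\log^Cd$ per step while $I_t\le\sqrt d$. Thus $I_L\le\sqrt d$ whenever $L\le c'\log d/\log\log d$. For odd $k$, induction gives $I_L\le\sqrt d\,(\log d)^{Cs_L}$. This is $o(d)$ whenever $(k-1)^L\le c'\log d/\log\log d$. Proposition 7 gives both lower bounds.

For $A\ge C_3+2$, Proposition 10 has $J_t\ge\min\{\sqrt d,\varphi(J_{t-1})\log^2d\}$. This reaches $\sqrt d$ within $O(\log d/\log\log d)$ steps. For odd $k$, it also gives $J_t\ge\min\{\sqrt d,(\log d)^{s_t}\}$, which yields the stated upper bound. ∎

# F Auxiliary Lemmas

Write $\delta U=\langle x,U\rangle-\operatorname{div}U$ for the Gaussian divergence. The first lemma uses the rotation argument of Maurey and Pisier (Pisier, 1986).

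**Lemma 11.** *Let $x\sim\mathcal N(0,I_d)$. Let $U\in C^2(\mathbb R^d;\mathbb R^d)$ satisfy $\mathbb EU=0$ and $\|\nabla U\|,\|\nabla^2U\|\le K$ everywhere. Then $\|\delta U\|_p\le CpK\log d$ for all $p\ge2$.*

*Proof.* Let $x'$ be an independent copy of $x$. For $0<t\le1$, put

$$s=\sqrt{1-e^{-2t}},\qquad x_t=e^{-t}x+sx',\qquad x_t^\perp=sx-e^{-t}x'.$$

The last two are independent standard Gaussian vectors. Let $P_tV(x)=\mathbb E_{x'}V(x_t)$ be the Ornstein–Uhlenbeck semigroup. Integration by parts in $x'$ gives $\delta P_tV=s^{-1}\mathbb E_{x'}\langle V(x_t),x_t^\perp\rangle$. Hence

$$\|\delta P_tV\|_p\le C\sqrt{p/t}\,\|V\|_p.\tag{F.1}$$

Next, let $G$ be vector-valued with $\|\nabla G\|\le K$. The derivative of $G(x\cos a+x'\sin a)$ in $a$ is a Jacobian applied to an independent standard Gaussian vector. Its $L^p$ norm is therefore at most $CK\sqrt p$. Integrating in $a$ gives

$$\|G-P_tG\|_p\le CK\sqrt{pt},\qquad\|G-\mathbb EG\|_p\le CK\sqrt p.\tag{F.2}$$

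With $t_j=2^{-j}$ and $j_0=\lceil2\log_2d\rceil$, decompose

$$U=P_1U+\sum_{j=1}^{j_0}P_{t_j}(U-P_{t_j}U)+V,\qquad V=U-P_{t_{j_0}}U.$$

By (F.1) and (F.2), the divergence of each term other than $V$ has $L^p$ norm at most $CpK$.

For the last term, use $\nabla P_t=e^{-t}P_t\nabla$ and apply (F.2) to $U$ and $\nabla U$. This gives $\|V\|_{2p},\|\nabla V\|_p\le CK\sqrt p/d$. Since $|\delta V|\le\|x\|\|V\|+\sqrt d\,\|\nabla V\|$, we obtain $\|\delta V\|_p\le CpK$. Summing the $O(\log d)$ terms proves the lemma. ∎

**Lemma 12.** *Let $\beta\sim\pi$, and suppose that its posterior density $f$ given some observation is positive and $C^1$. Let $M\ge1$, and suppose that*

$$\mathbb E\big(\|\nabla\log f(\beta)\|^2-(d-1)M\big)_+\le\omega.$$

*Then $\mathbb P(\log f(\beta)>11M)\le e^{-M}+\omega$.*

*Proof.* Write $\Gamma(a)=\mathbb P(\log f(\beta)>a)$. For a fixed observation, let $g=(\sqrt f-e^{a/2})_+$. Since $\pi(g>0)\le e^{-a}$, Jensen's inequality gives $\operatorname{Ent}_\pi(g^2)\ge a\int g^2\,\mathrm d\pi$. Also, $g^2\ge f/4$ on $\{f>4e^a\}$. The log-Sobolev inequality therefore yields

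$$\frac a4\int_{f>4e^a}f\,\mathrm d\pi\le\frac1{2(d-1)}\int_{f>e^a}f\,\|\nabla\log f\|^2\,\mathrm d\pi.$$

Average over the observation. For $a\ge8M$, we get

$$\Gamma(a+\log4)\le\frac{2M}a\Gamma(a)+\frac{2\omega}{a(d-1)}\le\frac{\Gamma(a)+\omega}4.$$

Start at $a=8M$ and iterate $\lceil M/\log4\rceil$ times. The final argument is at most $11M$, and the final bound is at most $e^{-M}+\omega$. ∎
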